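# Sharp Thresholds for Maximum Likelihood in the Stochastic Block Model with Continuous Community Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Xu (2017) proved that the maximum likelihood estimator (MLE) of continuous community labels is uniformly consistent when the average degree $D$ exceeds about $n^{4/5}$. They asked whether a power of $\log n$ suffices, and suggested that the MLE overfits and that discretization repairs it. We determine the behavior of the MLE in sparse networks with a positive continuous kernel on a compact label space. No differentiability, curvature or concavity is assumed. The main theorem says that whenever $D\to\infty$, the global MLE treats each node as if all other labels were known, except with probability $e^{-\omega(D)}$. This yields the exact exponential rate of the number of errors larger than $r$, and a sharp threshold at $D=a\log n$ for all errors to be at most $r$. We also find the best rate and threshold over all estimators. With infinitely many labels, uniform consistency holds if and only if $D/\log n\to\infty$. Fine discretization leaves the threshold unchanged. In contrast to exact recovery of finitely many communities, the MLE can miss the optimal threshold, which one recentering step attains.

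## 1 Introduction

The stochastic block model (SBM) with finitely many communities is well understood. The MLE recovers every label when $D/\log n\to\infty$ (Bickel and Chen, 2009; Zhao et al., 2012). At $D=a\log n$ there is a sharp threshold (Abbe et al., 2016; Mossel et al., 2016), given by the Chernoff–Hellinger divergence (Abbe and Sandon, 2015). At lower degrees the same divergence governs the number of wrong labels (Zhang and Zhou, 2016; Yun and Proutiere, 2016).

Less is known for continuous labels. For smooth kernels, Liu et al. (2017) obtained uniform consistency of the MLE when $D\gg n^{4/5}(\log n)^{8/5}$, and of a discretized MLE when $D\gg(\log n)^8$. Li et al. (2023) reached $D\ge n^{\epsilon}$ in inner product models with a smooth concave edge likelihood; see also Tian et al. (2026). Giraud et al. (2021) obtained the optimal order of the uniform error on the circle by sample splitting. Logarithmic degrees have been reached in concave problems such as ranking (Chen et al., 2019). These works do not give the exact threshold of the MLE for the uniform error.

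The obstacle is that each label is fitted against the *estimated* labels of its neighbors. Weak consistency says that few nodes are badly estimated, but these few could gather around one node. A large error could be supported by moderate errors at distance one, those by smaller errors at distance two, and so on. Leave-one-out arguments exclude this by using curvature of the likelihood. A continuous kernel gives no such control. Even for a smooth kernel, there are errors of constant size at $D=a\log n$, so a local expansion is not enough.

We use a different argument. If many prescribed nodes could take a wrong label at little cost, then a slight rewiring, which shares their edges with a few new nodes, would make the wrong label profitable. The rewired network is statistically too close to the model for this to happen.

Comparing a system with a slightly enlarged one is in the spirit of the cavity method (Aizenman et al., 2003). Once the nodes are decoupled, we use ideas from large deviation efficiency for independent observations. There it is known that the MLE can be suboptimal at a fixed radius (Sievers, 1978; Kester and Kallenberg, 1986). Our optimal exponent and recentering rule are network versions of those of Puhalskii and Spokoiny (1998). A Chernoff divergence among several hypotheses also appears in Mishra et al. (2024).

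### 1.1 Outline

Sections 1.2 and 1.3 give the model and notations. Section 2.1 states explicit thresholds in the exponential network model. Section 2.2 contains the general results on the MLE, and section 2.3 compares the MLE with the best estimator. Section 3 concludes. All proofs are in section 4; the rewiring argument is lemma 4.5.

### 1.2 Model description

Let $\mathcal S$ be a finite set of connection types, with $\mathbf 0\in\mathcal S$ for no connection, and let $\mathcal S_+=\mathcal S\setminus\{\mathbf 0\}$. Reading a connection from its other end is an involution $y\mapsto\bar y$ fixing $\mathbf 0$, so directed networks are included. The label space $\mathcal B$ and the parameter space $\mathcal R$ are compact metric spaces, with metrics written $d$. The kernel
$$f:\mathcal S_+\times\mathcal B\times\mathcal B\times\mathcal R\to(0,\infty)$$
is continuous and satisfies $f(\bar y;z',z,\rho)=f(y;z,z',\rho)$.

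The true labels $t_1,t_2,\dots$ are independent with an unknown law $\Pi$, whose support is $T\subseteq\mathcal B$. Given the labels, the $Y_{ij}$, $i<j\le n$, are independent, with
$$\mathbb P(Y_{ij}=y)=\mu_n f(y;t_i,t_j,\rho^*),\qquad y\in\mathcal S_+. \tag{1}$$
Throughout, $\mu=\mu_n\to0$ and $D=n\mu_n\to\infty$. We treat $\mu_n$ as known; an unknown constant factor can be included in $\rho$.

Let $\ell(x,\rho)$ be the log likelihood of $x\in\mathcal B^n$ and $\rho\in\mathcal R$. Let $\mathcal B_n\subseteq\mathcal B$ be closed sets with $\sup_z d(z,\mathcal B_n)\to0$. The *MLE* $(\hat\eta,\hat\rho)$ is any measurable maximizer of $\ell$ over $\mathcal B_n^n\times\mathcal R$. This covers both the ordinary MLE and the discretized MLE with any vanishing mesh.

A *true parameter* is a pair $\theta=(\sigma,\rho_\theta)$, with $\sigma:T\to\mathcal B$, such that
$$f(\cdot\,;\sigma t,\sigma s,\rho_\theta)=f(\cdot\,;t,s,\rho^*)\qquad\text{for all }t,s\in T.$$
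The set of true parameters is $\Theta$, with metric $\sup_t d(\sigma t,\sigma' t)+d(\rho_\theta,\rho_{\theta'})$.

### 1.3 Notations

For a set of nodes $V$, put
$$\Delta_V(x,\rho;\theta)=\frac1n\sum_{j\in V}d(x_j,\sigma t_j)+d(\rho,\rho_\theta).$$
We align the MLE with a true parameter $\hat\theta=(\hat\sigma,\rho_{\hat\theta})$ minimizing $\Delta_{[n]}(\hat\eta,\hat\rho;\cdot)$, and call the minimum $\hat\Delta$. Let
$$M(\varepsilon)=\{j:d(\hat\eta_j,\hat\sigma t_j)>\varepsilon\},\qquad \mathrm{Err}_r(x,\theta)=\#\{j:d(x_j,\sigma t_j)>r\}.$$
Write $N_i$ for the set of neighbors of $i$. Write $\ell_i(z;x,\rho)$ for the sum of the terms of $\ell(x,\rho)$ involving $i$, evaluated at $x_i=z$, minus $|N_i|\log\mu$.

Let $\lambda$ be the product of counting measure and $\Pi$ on $\mathcal X=\mathcal S_+\times T$. The *profile* of $z\in\mathcal B$ is $f_z(y,s)=f(y;z,s,\rho^*)$. For integrable $q\ge0$ and $q'>0$ on $\mathcal X$, put
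$$\mathrm{KL}(q,q')=\int\Big(q\log\frac q{q'}-q+q'\Big)d\lambda .$$

We write $\Pi_n$ for the empirical law of the labels and $\|\cdot\|$ for the bounded Lipschitz norm on measures. Positive constants $C,c$ depend only on the model unless stated otherwise. A quantity is $e^{-\omega(a_n)}$ if it is eventually below $e^{-Ka_n}$ for every $K$. An event of probability $e^{-\omega(D)}$ is *negligible*. "Whp" means with probability tending to one.

## 2 Main Result

An estimator $\tilde\eta$ is *uniformly consistent* if $\inf_{\theta\in\Theta}\max_i d(\tilde\eta_i,\sigma t_i)\to0$ in probability. We ask the finer question of how many errors exceed a given $r>0$, and when there are none.

### 2.1 Thresholds in exponential network model

Consider an undirected network with $\mathbb P(Y_{ij}=1)=\mu_ne^{t_i+t_j}$ and $\mathcal B=T=[0,B]$. Put $\gamma=\int e^s\,d\Pi(s)$ and $h(u)=u\log u-u+1$.

**Theorem 2.1.** *Let $D=a\log n$ and $0<r<B/2$. Put*
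$$E_{\rm ML}(r)=\gamma(e^r-1-r),\qquad E_*(r)=\gamma\, h\Big(\frac{e^{2r}-1}{2r}\Big).$$

1. *The probability that $\max_i|\hat\eta_i-t_i|\le r$ tends to $1$ if $aE_{\rm ML}(r)>1$, and to $0$ if $aE_{\rm ML}(r)<1$.*
2. *The corresponding probability tends to $1$ for some estimator if $aE_*(r)>1$, and to $0$ for every estimator if $aE_*(r)<1$.*
3. *$E_{\rm ML}(r)<E_*(r)$.*

At $r=1$ the two exponents are about $0.72\gamma$ and $1.52\gamma$, so the MLE needs more than twice the necessary degree. The ratio is unbounded as $r$ grows. This theorem is a special case of the results below.

### 2.2 A general result on the MLE

**Assumption 2.2 (identification).** For all $\theta\in\Theta$, $t\in T$ and $z\in\mathcal B$: if $f(\cdot\,;z,\sigma s,\rho_\theta)=f(\cdot\,;t,s,\rho^*)$ for all $s\in T$, then $z=\sigma t$.

This says that one label is identified once all the others are given. It is the qualitative form of item 5 in the assumptions of Liu et al. (2017). It holds in each of the following models:

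- their exponential model with interaction effect;
- positive dot product kernels, when $T$ spans the ambient space;
- the nondifferentiable kernel $e^{\rho-|z-z'|}$, the sparse form of the model of Hoff et al. (2002), when $T$ affinely spans the ambient space.

**Theorem 2.3.** *Under assumption 2.2, for every $\varepsilon>0$,*
$$\max_i\mathbb P\big(|N_i\cap M(\varepsilon)|>\varepsilon D\big)=e^{-\omega(D)}$$
*and*
$$\max_i\mathbb P\Big(\sup_{z\in\mathcal B}\big|\ell_i(z;\hat\eta,\hat\rho)-\ell_i\big(z;(\hat\sigma t_j)_j,\rho_{\hat\theta}\big)\big|>\varepsilon D\Big)=e^{-\omega(D)}.$$

The second likelihood is that of an oracle who knows $\rho$ and all other labels. The oracle makes errors with probability $e^{-O(D)}$, so the failure of the comparison is much rarer than the oracle's own errors. The degree may diverge arbitrarily slowly.

**Corollary 2.4.** *Under assumption 2.2, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\max_i\mathbb P(i\in M(\varepsilon))\le e^{-c_\varepsilon D}$ for large $n$. In particular, the MLE is uniformly consistent if $D/\log n\to\infty$.*

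This answers the question of Liu et al. for model (1). To state exact constants, we need the error to have the same meaning under every true parameter.

**Assumption 2.5 (symmetry).** The map $z\mapsto f_z$ is injective on $\mathcal B$. For every $\theta\in\Theta$, the map $\sigma$ extends to an isometry of $\mathcal B$ onto itself with $f(\cdot\,;\sigma z,\sigma z',\rho_\theta)=f(\cdot\,;z,z',\rho^*)$ for all $z,z'\in\mathcal B$.

This implies assumption 2.2. The three examples above satisfy it when $T=\mathcal B$. With $\inf\emptyset=\infty$, define
$$E_{\rm ML}(r)=\inf\big\{\mathrm{KL}(q,f_t):\ t\in T,\ \text{some minimizer }z\in\mathcal B\text{ of }\mathrm{KL}(q,f_z)\text{ has }d(z,t)>r\big\}.$$
This function is nondecreasing. Write $E_{\rm ML}(r-)$ for its left limit.

**Theorem 2.6.** *Under assumption 2.5, for every $r>0$, whp*
$$\mathrm{Err}_r(\hat\eta,\hat\theta)\le ne^{-\beta D}\ \text{ if }\beta<E_{\rm ML}(r-),\qquad \mathrm{Err}_r(\hat\eta,\hat\theta)\ge\lfloor ne^{-\beta D}\rfloor\ \text{ if }\beta>E_{\rm ML}(r).$$

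The exponent does not depend on $\mathcal B_n$. So discretization with a vanishing mesh neither helps nor harms at this order.

### 2.3 Improve the uniform error by recentering

For a finite set $F\subseteq T$, put
$$\mathrm{rad}(F)=\min_{z\in\mathcal B}\max_{t\in F}d(z,t),\qquad \mathrm{CH}(F)=\inf_q\max_{t\in F}\mathrm{KL}(q,f_t),$$
and define
$$E_*(r)=\inf\{\mathrm{CH}(F):\mathrm{rad}(F)>r\}.$$

The MLE picks the most likely label. To keep the error below a given radius, it is better to pick a ball that leaves out only unlikely labels.

Choose $\varepsilon_n\to0$ so slowly that $\mathcal B$ is covered by at most $\sqrt D$ sets of diameter at most $\varepsilon_n$. Let $\hat T$ be the set of $z\in\mathcal B$ having at least $n/D$ of the $\hat\eta_j$ within distance $\varepsilon_n$. The *recentered estimator* with radius $s$ is
$$\check\eta_i^{(s)}\in\arg\min_{z\in\mathcal B}\ \sup\{\ell_i(z';\hat\eta,\hat\rho):z'\in\hat T,\ d(z',z)>s\}.$$
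The objective is lower semicontinuous, so the minimum exists. The rule uses no knowledge of $\Pi$, $T$ or $\rho^*$.

**Theorem 2.7.** *Suppose assumption 2.5 holds, and let $r>0$.*

1. *If $\beta>E_*(r)$, every estimator $\tilde\eta$ has $\inf_{\theta\in\Theta}\mathrm{Err}_r(\tilde\eta,\theta)\ge\lfloor ne^{-\beta D}\rfloor$ whp.*
2. *If $\beta<E_*(r-)$, then for $s<r$ close enough to $r$, $\mathrm{Err}_r(\check\eta^{(s)},\hat\theta)\le ne^{-\beta D}$ whp.*

**Corollary 2.8.** *Suppose assumption 2.5 holds.*

1. *Let $D=a\log n$, and let $r$ be a continuity point of both exponents. The aligned MLE has all errors at most $r$ whp if $aE_{\rm ML}(r)>1$, and fails whp if $aE_{\rm ML}(r)<1$. Some estimator succeeds whp if $aE_*(r)>1$, and every estimator fails whp if $aE_*(r)<1$.*
2. *If $T$ is infinite, then the MLE is uniformly consistent if and only if $D/\log n\to\infty$. Otherwise no estimator is.*

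Thus continuous labels do require a stronger condition than finite ones, for which a large constant $a$ suffices. The extra factor may diverge arbitrarily slowly.

**Proposition 2.9.** *Suppose assumption 2.5 holds.*

1. *With the maximum taken over probability vectors $w$ on $F$,*
$$\mathrm{CH}(F)=\max_w\int\Big(\sum_{t\in F}w_tf_t-\prod_{t\in F}f_t^{w_t}\Big)d\lambda .$$
*If $\mathcal B$ is a convex subset of a $p$-dimensional normed space, sets with $|F|\le p+1$ suffice in $E_*$.*
2. *$E_{\rm ML}(r)\le E_*(r)$. If $T=\mathcal B$, then also $E_*(r/2)\le E_{\rm ML}(r)$. If in addition $\mathcal B$ is finite and $r$ is below its smallest distance, both exponents equal $\min_{t\ne t'}\mathrm{CH}(\{t,t'\})$, the constant of Abbe and Sandon.*

The loss in theorem 2.1 comes from skewness. The next result shows that the MLE also loses in fully symmetric models.

**Proposition 2.10.** *Let $\mathcal B=\mathbb R/2\pi\mathbb Z$ with arc distance and uniform $\Pi$. Let $f(z,z')=e^{g(z-z')}$, where $g$ is a known even $C^2$ function with minimal period $2\pi$. Then assumption 2.5 holds. If $g(u)=g_0+g_1\cos u$, then $E_{\rm ML}=E_*$. For every other $g$, $E_{\rm ML}(r)<E_*(r)$ for all small $r>0$.*

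## 3 Conclusion

Estimating $n$ continuous labels jointly costs nothing on the exponential scale: at every diverging degree, the MLE has the error exponent of the one-node oracle MLE. It can nevertheless miss the optimal uniform error, and the remedy is recentering rather than fine discretization.

Our proofs use independent labels, compactness and positivity of the kernel. They concern the global maximizer, and make no claim about its computation or about the behavior exactly at a threshold.

## 4 Proof

Assumption 2.2 is in force throughout.

### 4.1 Proof of theorem 2.3: preliminary lemmas

**Lemma 4.1.** *Let $\Gamma\subseteq T\times\mathcal B$ be closed and project onto $T$. Suppose $f(\cdot\,;z,z',\rho)=f(\cdot\,;t,t',\rho^*)$ for all $(t,z),(t',z')\in\Gamma$. Then $\Gamma$ is the graph of a continuous $\sigma$ with $(\sigma,\rho)\in\Theta$. Moreover, $\Theta$ is compact and its maps $\sigma$ are equicontinuous.*

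*Proof.* Any selection $\sigma$ from $\Gamma$ gives a true parameter. Assumption 2.2 then forces $z=\sigma t$ for all $(t,z)\in\Gamma$. A map between compact spaces with a closed graph is continuous.

Applying this to the closure of a graph shows that every true parameter is continuous. Any sequence in $\Theta$ has a subsequence along which $\rho_\theta$ converges and the graphs converge in Hausdorff distance. The limit satisfies the hypothesis, so it is the graph of a continuous map, and the convergence is uniform. Equicontinuity follows from compactness. ∎

Put $f_z^\theta(y,s)=f(y;z,\sigma s,\rho_\theta)$. By compactness and assumption 2.2, for every $\varepsilon>0$ there is $\kappa(\varepsilon)\in(0,1]$ such that
$$d(z,\sigma t)\ge\varepsilon\ \Longrightarrow\ \min\{\mathrm{KL}(f_t,f_z^\theta),\mathrm{KL}(f_z^\theta,f_t)\}\ge\kappa(\varepsilon). \tag{2}$$

A *Poisson network* on a node set $V$ has independent labels with law $\Pi$. Given the labels, the numbers of edges $(i,j,y)$ are independent Poisson variables with means $\mu f(y;t_i,t_j,\rho^*)$. For a labeled multigraph $G$ with $|G|$ edges, put
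$$\Lambda_G(x,\rho)=\sum_{(i,j,y)\in G}\log\frac{f(y;x_i,x_j,\rho)}{f(y;t_i,t_j,\rho^*)}-\mu\sum_{i<j}\sum_y\big[f(y;x_i,x_j,\rho)-f(y;t_i,t_j,\rho^*)\big].$$
Maxima of $\Lambda_G$ are over $\mathcal B_n^V\times\mathcal R$. One edge changes $\Lambda_G$ by at most $C$. If $G$ is the network of model (1), expanding the logarithm at the unconnected pairs gives, uniformly in $(x,\rho)$,
$$\ell(x,\rho)-\ell(t,\rho^*)=\Lambda_G(x,\rho)+O(\mu|G|+D^2). \tag{3}$$

We measure the misfit of $(x,\rho)$ at a pair and at a node by
$$e_{ij}=\max_y|f(y;x_i,x_j,\rho)-f(y;t_i,t_j,\rho^*)|,\qquad \xi_i=\frac1D\sum_{\text{edges }(i,j,y)\text{ at }i}e_{ij}+\frac1n\sum_{j\ne i}e_{ij}.$$

**Lemma 4.2.** *For every $\tau>0$ there is $c_\tau>0$ such that each of the following has probability at least $1-e^{-c_\tau n}$ for large $n$.*

1. *In a Poisson network with $n/2\le|V|\le2n$, every maximizer of $\Lambda_G$ has $\sum_i\xi_i\le\tau n$.*
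2. *In model (1), the event $\Omega(\tau)=\{\hat\Delta\le\tau,\ \|\Pi_n-\Pi\|\le\tau,\ |G|\le CnD\}$ holds.*

*Proof.* Condition on the labels. Consider the sum over edges of a continuous function of $(y,x_i,x_j,t_i,t_j,\rho)$. For fixed $(x,\rho)$ and small $\delta$, Bernstein's inequality bounds the probability of a deviation $\delta nD$ from the mean by $2e^{-c\delta^2nD}$.

Rounding the labels and $\rho$ to fixed fine nets changes the sum and its mean by at most $\delta(|G|+nD)$. There are $e^{O(n)}$ rounded points, and $D\to\infty$. So outside probability $e^{-n}$ we have $|G|\le CnD$, and the deviation is $o(nD)$ uniformly in $(x,\rho)$. We apply this to $\Lambda_G$ and to the edge sum of $e_{ij}$.

Rounding the true labels to $\mathcal B_n$ gives $\max\Lambda_G\ge-o(nD)$. By (3), the MLE also has $\Lambda_G\ge-o(nD)$. Since $f$ is bounded above and away from zero, the mean of $\Lambda_G(x,\rho)$ is at most $-c\mu\sum e_{ij}^2$. Hence $\sum e_{ij}=o(n^2)$ at the maximizers, and then $\sum\xi_i=o(n)$. This proves part 1.

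For part 2, take any deterministic sequence with $\Pi_n\to\Pi$ and $\sum e_{ij}=o(n^2)$. Along a subsequence, $\rho$ and the empirical law of the pairs $(t_j,x_j)$ converge. By continuity, the support of the limit law satisfies lemma 4.1, so $\min_\theta\Delta_{[n]}\to0$ along it. Hence for some $\tau'>0$, the conditions $\|\Pi_n-\Pi\|\le\tau'$ and $\sum e_{ij}\le\tau'n^2$ force $\hat\Delta\le\tau$ for large $n$. The first condition fails with exponentially small probability, by Hoeffding's inequality over a finite net of test functions. ∎

As $D=o(n)$, the complement of $\Omega(\tau)$ is negligible. For a single node, put
$$\nu_i=\frac1D\sum_{j\in N_i}\delta_{(Y_{ij},t_j)},\qquad L^\theta(\nu,z)=\int\log f_z^\theta\,d\nu-\int f_z^\theta\,d\lambda .$$
Uniform continuity and lemma 4.1 give the following. For all $\varepsilon,A>0$ there is $\delta>0$ such that, for large $n$ and on $\Omega(\delta)$,
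$$|N_i|\le AD,\ \ |N_i\cap M(\delta)|\le\delta D\ \Longrightarrow\ \sup_z\Big|\frac{\ell_i(z;\hat\eta,\hat\rho)}D-L^{\hat\theta}(\nu_i,z)\Big|\le\varepsilon. \tag{4}$$
The same bound holds for the oracle likelihood in theorem 2.3.

Call $i$ *$\delta$-typical* if $\|\nu_i-\mathbb E[\nu_i\mid t]\|\le\delta$. By Bernstein's inequality for the total mass and over a finite net of test functions, a node is atypical with conditional probability at most $e^{-2c_\delta D}$.

Finner's (1992) inequality states that $\mathbb E\prod_i g_i\le\prod_i(\mathbb Eg_i^2)^{1/2}$ for nonnegative functions of independent variables, if each variable enters at most two of the functions. Therefore
$$\mathbb P(\text{all nodes of }J\text{ are }\delta\text{-atypical}\mid t)\le e^{-c_\delta D|J|}. \tag{5}$$
This remains true given all connections of one node outside $J$, since they change each $\nu_j$, $j\in J$, by at most $1/D$.

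**Lemma 4.3.** *For every $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that, for large $n$ and on $\Omega(\delta)$, every $\delta$-typical node of $M(\varepsilon)$ has more than $\delta D$ neighbors in $M(\delta)$.*

*Proof.* Let $i$ be a typical node with at most $\delta D$ such neighbors. Its degree is at most $CD$. For small $\delta$, (4) and typicality put $\ell_i(z;\hat\eta,\hat\rho)/D$ uniformly within $\kappa(\varepsilon)/4$ of
$$L^{\hat\theta}(f_{t_i}\lambda,z)=\text{const}-\mathrm{KL}(f_{t_i},f_z^{\hat\theta}).$$
If $i\in M(\varepsilon)$, then by (2) we could increase $\ell$ by moving $\hat\eta_i$ to a point of $\mathcal B_n$ nearest to $\hat\sigma t_i$. ∎

### 4.2 Proof of theorem 2.3: rewiring

In a Poisson network, select a maximizer by a fixed measurable rule applied after an independent uniform permutation of the nodes. Let $\xi_i$ refer to this maximizer. Under the law $P$ of the network, the $\xi_i$ are then exchangeable.

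**Lemma 4.4.** *Fix $\tau\in(0,1)$. Consider a Poisson network with between $n/2$ and $2n$ nodes, and a fixed set $J$ of $j$ nodes, where $j\to\infty$ and $j=o(n)$. Let $Q$ be another law of the labeled network, with $\mathbb E_P(dQ/dP)^2\le e^{O(j)}$. Let $\mathcal H$ be a $\sigma$-field with $\mathbb E_Q[\xi_i^2\mid\mathcal H]\le C$ for $i\in J$. Then, outside $Q$-probability $e^{-\omega(j)}$,*
$$\sum_{i\in J}\mathbb E_Q[\xi_i\mid\mathcal H]\le C\sqrt\tau\,j .$$

*Proof.* Let $\mathcal A$ be the event that more than $\tau j$ nodes of $J$ have $\xi_i>\tau$. Fix any $\tau'>0$. By lemma 4.2, the set $\{i:\xi_i>\tau\}$ has density at most $\tau'$, except with probability exponentially small in $n$. Given its size, this set is uniformly distributed. Hence
$$P(\mathcal A)\le2^j\tau'^{\,\tau j}+e^{-\omega(j)}.$$
As $\tau'$ is arbitrary, $P(\mathcal A)=e^{-\omega(j)}$. By the Cauchy–Schwarz inequality, $Q(\mathcal A)=e^{-\omega(j)}$.

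By Markov's inequality, $Q(\mathcal A\mid\mathcal H)\le\tau$ outside probability $e^{-\omega(j)}$. In that case $\sum_{i\in J}Q(\xi_i>\tau\mid\mathcal H)\le2\tau j$. Cauchy–Schwarz bounds the required sum by $\tau j+\sqrt{Cj}\sqrt{2\tau j}$. ∎

We also use a concentration inequality of Wu (2000). Let $\Phi$ be a function of a Poisson process with total intensity at most $v$, which changes by at most $C_0$ when a point is added. Then
$$\mathbb P(|\Phi-\mathbb E\Phi|\ge s)\le2\exp\Big\{-\frac s{2C_0}\log\Big(1+\frac s{C_0v}\Big)\Big\}. \tag{6}$$

The next lemma says that no near-maximizer can be wrong on a prescribed set of order $D^2$ nodes.

**Lemma 4.5.** *Let $D\le n^{1/3}$, and let $G$ be a Poisson network on $V$ with $n-\sqrt n\le|V|\le n$. For every $\delta>0$ there is $\tau>0$ such that the following holds for all fixed $c_0,A,K>0$.*

*For $U\subseteq V$, let $\mathcal E_U$ be the event that some $(x,\rho)\in\mathcal B_n^V\times\mathcal R$ and $\theta\in\Theta$ satisfy*
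$$\Lambda_G(x,\rho)\ge\max\Lambda_G-AD^2,\qquad\Delta_V(x,\rho;\theta)\le\tau/2,\qquad d(x_w,\sigma t_w)>\delta\ \text{ for all }w\in U.$$
*There is an event $\mathcal O$, determined by the labeled network $G$ and with negligible complement, such that for large $n$*
$$\mathbb P(\mathcal O\cap\mathcal E_U)\le e^{-KD^2}\qquad\text{whenever }|U|=\lceil c_0D^2\rceil .$$

*Proof.* Write $o_\tau(1)$ for terms whose absolute value has a limit superior in $n$ that tends to zero with $\tau$. These terms are uniform over the net points below and do not depend on $c_0,A,K$ or on the constant $R$.

*Step 0: reduction to one wrong label.* Take finite $\tau$-nets of $T$ and $\mathcal B$, and a finite $\tau/2$-net of $\Theta$. Let $m=\lceil|U|/n_\tau\rceil$, where $n_\tau$ is the product of the sizes of the first two nets. Thus $m$ has order $D^2$.

On $\mathcal E_U$, the pigeonhole principle gives net points $t^\circ,z^\circ,\theta^\circ$ and a set $W\subseteq U$ of size $m$ such that
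$$d(t_w,t^\circ)\le\tau\quad\text{for all }w\in W, \tag{7}$$
and such that $(x,\rho)$ belongs to
$$\mathcal C=\{(x,\rho)\in\mathcal B_n^V\times\mathcal R:\ d(x_w,z^\circ)\le\tau\text{ for }w\in W,\ \Delta_V(x,\rho;\theta^\circ)\le\tau\}.$$
For small $\tau$, equicontinuity gives $d(z^\circ,\sigma^\circ t^\circ)\ge\delta/2$. Put
$$a=f_{t^\circ},\qquad b=f_{z^\circ}^{\theta^\circ},\qquad\kappa=\kappa(\delta/2),$$
so that $\mathrm{KL}(b,a)\ge\kappa$ by (2). Let $X=\max\Lambda_G$ and $X_{\mathcal C}=\max_{\mathcal C}\Lambda_G$.

There are $e^{O(D^2)}$ choices of $W$ and the net points. It therefore suffices to fix one and to prove, for any prescribed $K'$,
$$\mathbb P\big(\mathcal O,\ (7),\ X_{\mathcal C}\ge X-AD^2\big)\le e^{-K'D^2}. \tag{8}$$

Let $\mathcal H$ be generated by the labels of $V$ and the edges within $V\setminus W$. Both (7) and $\mathcal C$ are determined by $\mathcal H$. Let $R$ be a large constant, and put
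$$k=\lceil RD^{3/2}\rceil,\qquad p=k/m=O(D^{-1/2}).$$

*Step 1: adding nodes gains little.* Add a set $Z$ of $k$ new nodes. Draw their labels independently from $\Pi$ conditioned on $d(t,t^\circ)\le\tau$, and connect them to $V$ and to each other with the Poisson intensities of the model. Call the result $G^+$, and put
$$X^+=\mathbb E[\max\Lambda_{G^+}\mid G],$$
where conditioning on $G$ includes its labels.

Restricting the maximizer of $\Lambda_{G^+}$ to $V$ gives $\max\Lambda_{G^+}\le X+CD\sum_{v\in Z}\xi_v$. The law of $G^+$ has density at most $e^{O(k)}$ with respect to the Poisson network on $V\cup Z$. Also $\xi_v\le C(1+\deg(v)/D)$, which bounds the conditional second moments. Lemma 4.4, applied to $Z$ and the $\sigma$-field of $G$, gives
$$X^+\le X+C\sqrt\tau\,kD \tag{9}$$
outside probability $e^{-\omega(k)}$.

Let $\mathcal O$ be the event that (9) holds for every net point $t^\circ$. It does not depend on $U$ or $W$.

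*Step 2: tilting gains little.* From now on, condition on (7). Define $G'$ like $G^+$, except that for $w\in W$ and $u\in V\setminus W$ the intensity of $(w,u,y)$ is
$$\mu\big[f(y;t_w,t_u,\rho^*)-p\,a(y,t_u)+p\,b(y,t_u)\big].$$

Changing a Poisson mean from $v$ to $v'$ gives a likelihood ratio with second moment $e^{(v'-v)^2/v}$. Including the conditioning of the labels, the density of $G'$ therefore has second moment at most
$$\exp\{O(m+k)+CmDp^2\}=e^{O(m)}.$$

We can obtain a copy of $G^+$ from $G'$ by removing the intensity $\mu pb$ through independent thinning, and then adding independent edges of intensity $\mu pa$. Each edge at $W$ is removed with probability at most $Cp$. At the maximizer of $\Lambda_{G'}$, an edge $(w,u,y)$ contributes at most $Ce_{wu}$ in absolute value. So the expected change of $\Lambda$ at this maximizer is at most $CpD\sum_{w\in W}\xi_w$ in absolute value.

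Lemma 4.4, applied to $W$ and $\mathcal H$, now gives
$$\mathbb E[\max\Lambda_{G'}\mid\mathcal H]\le\mathbb E[X^+\mid\mathcal H]+C\sqrt\tau\,kD \tag{10}$$
outside probability $e^{-\omega(D^2)}$.

*Step 3: the wrong label gains a fixed amount per new node.* Suppose that $\mathcal C\ne\emptyset$, since otherwise the event in (8) cannot occur. Suppose also that the empirical label law of $V\setminus W$ is within $\tau$ of $\Pi$. This fails with probability $e^{-\omega(D^2)}$.

We now build $G'$ from $G$ by a second coupling. Draw the labels of $Z$ and perform three operations.

- **Move.** Select each edge $(w,u,y)$ with $w\in W$, $u\in V\setminus W$ independently with probability $p\,a(y,t_u)/f(y;t_w,t_u,\rho^*)$. Replace its endpoint $w$ by a uniform node of $Z$.
- **Add.** Add independent edges $(w,u,y)$ with intensity $\mu p\,b(y,t_u)$.
- **Correct.** Since $mp=k$, each $v\in Z$ has received edges $(v,u,y)$ with intensity $\mu a(y,t_u)$. Thin or add edges to change this to $\mu f(y;t_v,t_u,\rho^*)$. Add the edges between $Z$ and $W\cup Z$.

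By Poisson thinning and superposition, the result has the law of $G'$ given $\mathcal H$.

Let $(x,\rho)$ attain $X_{\mathcal C}$. Extend it by $x_v=x_{w_0}$ for all $v\in Z$, where $w_0\in W$ is fixed. The conditional mean of $\Lambda_{G'}(x,\rho)-\Lambda_G(x,\rho)$ has four contributions.

(i) The expected number of moved edges is at most $CkD$. We have $d(x_v,x_w)\le2\tau$ and $d(t_v,t_w)\le2\tau$. So each move changes $\Lambda$ by $o_\tau(1)$, *whatever the label $x_u$ of the other endpoint is*.

(ii) The expected number of corrections is $o_\tau(1)kD$, because $d(t_v,t^\circ)\le\tau$ and $m+k=o(n)$.

(iii) Given the labels, the edges of the second operation are independent of $(x,\rho)$. Since $(x,\rho)\in\mathcal C$, they contribute
$$\mu p\sum_{w,u,y}b(y,t_u)\log\frac{f(y;x_w,x_u,\rho)}{f(y;t_w,t_u,\rho^*)}=kD\Big(\int b\log\frac ba\,d\lambda+o_\tau(1)\Big).$$

(iv) The pairs meeting $Z$ contribute $-kD\big(\int(b-a)\,d\lambda+o_\tau(1)\big)$ through the second sum in $\Lambda$.

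The total is $kD(\mathrm{KL}(b,a)+o_\tau(1))$. Hence
$$\mathbb E[\max\Lambda_{G'}\mid\mathcal H]\ge\mathbb E[X_{\mathcal C}\mid\mathcal H]+kD(\kappa-o_\tau(1)). \tag{11}$$

*Step 4: concentration.* Fix $\tau$, depending only on $\delta$, so that each error term in (9)–(11) is at most $\kappa kD/8$ for large $n$. Put $\Phi=X^+-X_{\mathcal C}$. By (10) and (11), outside probability $e^{-\omega(D^2)}$,
$$\mathbb E[\Phi\mid\mathcal H]\ge\tfrac34\kappa kD .$$
On the event in (8), however,
$$\Phi\le\tfrac18\kappa kD+AD^2\le\tfrac14\kappa kD.$$

Given $\mathcal H$, the variable $\Phi$ is a function of the edges of $G$ meeting $W$. Their total intensity is at most $CmD$, and one edge changes $\Phi$ by at most $C$. By (6), a deviation of $\kappa kD/2$ has probability at most
$$2\exp\{-c\kappa^2k^2D/m\}\le2\exp\{-c\kappa^2R^2D^2/(2c_0)\}.$$
Taking $R$ large proves (8). ∎

### 4.3 Proof of theorem 2.3 and corollary 2.4

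We first prove the bound on $|N_i\cap M(\varepsilon)|$. By passing to subsequences, it is enough to treat two cases.

**Case 1: $D\le n^{1/3}$.** Fix $i$, $\varepsilon$ and $K$. Take $\delta$ from lemma 4.3 and then $\tau$ from lemma 4.5. Choose $A$ with $\mathbb P(|N_i|>AD)\le e^{-KD}$. We work on $\Omega(\min\{\delta,\tau/2\})\cap\{|N_i|\le AD\}$. Put
$$j=\lceil\varepsilon D/2\rceil,\qquad c_0=\varepsilon\delta/16,\qquad u=\lceil c_0D^2\rceil,\qquad V=[n]\setminus(N_i\cup\{i\}).$$
Given the labels, a set $J$ lies in $N_i$ with probability at most $(C\mu)^{|J|}$, and
$$\sum_J(C\mu)^{|J|}\le e^{CD}. \tag{12}$$

We discard three negligible events.

(a) More than $CAD^2$ edges meet $N_i$. This has probability $e^{-cAD^2}$, by Chernoff's bound.

(b) At least $j$ neighbors of $i$ are $\delta$-atypical. By (5) and (12), this has probability at most $e^{CD-c_\delta Dj}$.

(c) Some $J\subseteq N_i$ of size $j$ is joined by at least $3u$ edges to some $H\subseteq[n]\setminus\{i\}$ of size $2u$. This has probability at most
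$$e^{CD}\binom n{2u}(C\mu j)^{3u}\le e^{CD}\big(O(D^2/n)\big)^u .$$

Now suppose $|N_i\cap M(\varepsilon)|>\varepsilon D$. Outside (b), this set contains $j$ typical nodes. By lemma 4.3, at least $j(\delta D-1)/2\ge3u$ edges join them to $M(\delta)\setminus\{i\}$. Since (c) fails and $|N_i|\le u$, there is a set $U\subseteq V\cap M(\delta)$ of size $u$ whose nodes are all adjacent to $N_i$.

Couple the network $G$ with a Poisson network $\tilde G$ having the same labels, using a maximal coupling independently on each pair. The number $Z_{vw}$ of differing edges on a pair satisfies $\mathbb E[e^{Z_{vw}}\mid t]\le1+C\mu^2$. So the two networks differ in $O(D^2)$ edges, outside probability $e^{-D^2}$.

Outside (a), the terms of $\Lambda_G$ involving $N_i\cup\{i\}$ are uniformly $O(D^2)$. Together with (3), this shows that the restriction of the MLE to $V$ maximizes $\Lambda_{\tilde G[V]}$ up to $A'D^2$, for a constant $A'$. Hence $\mathcal E_U$ holds for $\tilde G[V]$, with $A'$ in place of $A$.

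We sum over the possible values of $N_i$ and $U$. For each fixed value, $\tilde G[V]$ is a Poisson network on a fixed set. Given this network and all labels, $N_i$ takes its value with probability at most $(C\mu)^{|N_i|}$. Then all of $U$ is adjacent to it with probability at most $(CAD\mu)^u$.

By (12) and lemma 4.5, for any $K'$ the sum is at most
$$e^{CD}\Big[e^{-\omega(D)}+\binom nu(CAD\mu)^ue^{-K'D^2}\Big]\le e^{-\omega(D)}+e^{CD+(CA-K')D^2}.$$
This is negligible for large $K'$. As $K$ was arbitrary, case 1 is proved.

**Case 2: $D>n^{1/3}$.** Put $\delta_0=\varepsilon$, and obtain $\delta_{l+1}$ from $\delta_l$ by lemma 4.3, for $l=0,\dots,5$. By (5), fewer than $\sqrt D$ nodes are $\delta_6$-atypical, outside a negligible event.

For small $\delta'>0$, it is also negligible that there exist sets $J,H$ with
$$|H|\le\delta'n,\qquad |J|\ge\max\{\sqrt D,\ |H|/\sqrt D\},$$
such that every node of $J$ has more than $\delta_6D$ neighbors in $H$. Indeed, for $|J|=j$ there are at most $(n+1)^{j+j\sqrt D}$ choices. Each requires $j\delta_6D/2$ edges where the mean is at most $C\delta'jD$, which has probability at most $e^{-j\delta_6D/2}$. The sum over $j\ge\sqrt D$ is negligible.

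By lemma 4.2 we may assume $|M(\delta_6)|\le\delta'n$ and $\Omega(\delta_6)$. Lemma 4.3 then gives
$$|M(\delta_l)|\le2\sqrt D+|M(\delta_{l+1})|/\sqrt D .$$
Six iterations give $|M(\varepsilon)|\le O(\sqrt D)+n/D^3<\varepsilon D$. This proves case 2.

The second claim of theorem 2.3 follows from the first and (4), because $A$ can be chosen to make $\mathbb P(|N_i|>AD)\le e^{-KD}$ for any $K$.

For corollary 2.4, lemma 4.3 shows that on $\Omega(\delta)$ a node of $M(\varepsilon)$ is either atypical or has more than $\delta D$ neighbors in $M(\delta)$. Apply (5), theorem 2.3 and a union bound over the nodes. ∎

### 4.4 Proof of theorem 2.6

We begin with three facts that are also used for theorem 2.7. Put
$$L(\nu,z)=\int\log f_z\,d\nu-\int f_z\,d\lambda .$$
This function is jointly continuous, and $L(q\lambda,z)+\mathrm{KL}(q,f_z)$ does not depend on $z$. Assumption 2.5 gives $L^\theta(\nu,\sigma z)=L(\nu,z)$.

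**Decoupled nodes.** Call $i$ *$\varepsilon$-decoupled* if $|N_i|\le AD$ and
$$\sup_z|\ell_i(\hat\sigma z;\hat\eta,\hat\rho)/D-L(\nu_i,z)|\le\varepsilon .$$
Take $A$ large in terms of $\beta$. By theorem 2.3, (4) and Markov's inequality, for each fixed $\varepsilon$ at most $\frac12ne^{-\beta D}$ nodes fail to be decoupled, whp. For a decoupled node and large $n$, the point $\hat\sigma^{-1}\hat\eta_i$ maximizes $L(\nu_i,\cdot)$ over $\mathcal B$ up to $3\varepsilon$.

**Large deviations of one node.** Let $\mathcal M$ be the space of finite nonnegative measures on $\mathcal X$, with the weak topology. Put
$$I(t,\nu)=\sup_{\varphi\in C(\mathcal X)}\Big\{\int\varphi\,d\nu-\int(e^\varphi-1)f_t\,d\lambda\Big\}.$$
This equals $\mathrm{KL}(q,f_t)$ if $\nu=q\lambda$, and is infinite if $\nu$ has no density. It is jointly lower semicontinuous with compact level sets.

Condition on the labels of $n-o(n)$ reference nodes, whose empirical law tends to $\Pi$ almost surely. Let $\nu$ be formed from the edges joining them to one further node, whose label tends to $t$. Independence gives
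$$D^{-1}\log\mathbb E\,e^{D\int\varphi\,d\nu}\to\int(e^\varphi-1)f_t\,d\lambda .$$
The limit is finite and Gateaux differentiable, and the laws of $\nu$ are exponentially tight. These properties imply the large deviation principle with speed $D$ and rate $I(t,\cdot)$ (Dembo and Zeitouni, 1998, corollary 4.6.14).

Since $T$ is compact, for closed $\mathcal F\subseteq T\times\mathcal M$ and any $\beta_1<\inf_{\mathcal F}I$ we get, for large $n$,
$$\max_i\mathbb P((t_i,\nu_i)\in\mathcal F\mid\text{labels})\le e^{-\beta_1D}. \tag{13}$$
If instead the label $t'$ of the further node is drawn from $\Pi$, Fatou's lemma gives, for every open $O\subseteq T\times\mathcal M$ containing $(t,q\lambda)$,
$$\mathbb P((t',\nu)\in O)\ge e^{-D(\mathrm{KL}(q,f_t)+o(1))}. \tag{14}$$

**Independent nodes.** In a lower bound we may assume $ne^{-\beta D}\ge1$, so $D=O(\log n)$. Let $J_0$ consist of the first $\lceil n/D^2\rceil$ nodes. Generate the pairs within $J_0$ in two stages. First declare each pair active with probability $C\mu$, independently of the labels. Then give an active pair type $y$ with probability $f(y;t_i,t_j,\rho^*)/C$.

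Let $J$ be the set of nodes of $J_0$ in no active pair. Each node is excluded with probability $O(1/D)$, so $|J|\ge n/(2D^2)$ whp. Let $\mathcal G$ be generated by the active pairs, the labels outside $J$, and the connections not meeting $J$. Given $\mathcal G$, the variables $(t_i,(Y_{ij})_{j\notin J_0})$, $i\in J$, are independent and identically distributed, and (14) applies to them.

For every $\beta_1<\beta$, the mean $|J|e^{-\beta_1D}$ exceeds $ne^{-\beta D}\ge1$ by a diverging factor. Thus
$$\mathrm{Bin}(|J|,e^{-\beta_1D})\ge2ne^{-\beta D}\quad\text{whp}. \tag{15}$$

**Upper bound.** Let $\mathcal F_\varepsilon$ be the set of $(t,\nu)$ for which some $z$ with $d(z,t)\ge r$ maximizes $L(\nu,\cdot)$ up to $3\varepsilon$. These sets are closed and decrease to $\mathcal F_0$ as $\varepsilon\downarrow0$. Compactness of the level sets gives
$$\inf_{\mathcal F_\varepsilon}I\to\inf_{\mathcal F_0}I\ge E_{\rm ML}(r-)>\beta .$$
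A decoupled node with error larger than $r$ has $(t_i,\nu_i)\in\mathcal F_\varepsilon$. For small $\varepsilon$, (13) and Markov's inequality bound the number of these nodes by $\frac12ne^{-\beta D}$ whp. Adding the nodes that are not decoupled proves the upper bound.

**Lower bound.** Choose $q,t,z$ and $\delta>0$ such that $z$ minimizes $\mathrm{KL}(q,f_\cdot)$, $d(z,t)>r+2\delta$, and $\mathrm{KL}(q,f_t)<\beta_1<\beta$.

Replace $q$ by $(1-s)q+sf_z$ for a small $s>0$. The last inequality persists by convexity. Up to a constant, the function to be minimized becomes $(1-s)\mathrm{KL}(q,f_\cdot)+s\,\mathrm{KL}(f_z,f_\cdot)$. By injectivity of the profiles, $z$ is now its unique minimizer.

Hence there are $\varepsilon>0$ and a neighborhood $O$ of $(t,q\lambda)$ on which the label is within $\delta$ of $t$, and every $3\varepsilon$-maximizer of $L$ is within $\delta$ of $z$. By (14) and (15), whp at least $2ne^{-\beta D}$ nodes have $(t_i,\nu_i)\in O$. Every decoupled one has error larger than $r$. ∎

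### 4.5 Proof of theorem 2.7 and corollary 2.8

**Part 1.** Choose $F$, $q$ and $\delta>0$ with
$$\mathrm{rad}(F)>r+2\delta,\qquad\max_{t\in F}\mathrm{KL}(q,f_t)<\beta_1<\beta .$$
Put $\beta_0=\min_{t\in T}\mathrm{KL}(q,f_t)$, and fix $\varepsilon<(\beta-\beta_1)/4$. Let $O$ be a neighborhood of $q\lambda$ with bounded total mass, on which $\sup_z|L(\nu,z)-L(q\lambda,z)|\le\varepsilon$.

Given $\mathcal G$, the events $\{\nu_i\in O\}$, $i\in J$, are independent. By (14), each has probability at least $e^{-(\beta_0+\varepsilon)D}$.

Given $\mathcal G$ and the whole network, the labels $t_i$, $i\in J$, are independent. When $\nu_i\in O$, the conditional density of $t_i$ with respect to $\Pi$ is proportional to $\exp\{D(L(\nu_i,t)+o(1))\}$, uniformly in $t$. Therefore the $\delta$-ball around each point of $F$ has conditional probability at least $e^{-(\beta_1-\beta_0+3\varepsilon)D}$.

Fix $\theta\in\Theta$. Some point of $F$ is farther than $r+2\delta$ from $\sigma^{-1}\tilde\eta_i$. If $t_i$ lies in its $\delta$-ball, then $d(\tilde\eta_i,\sigma t_i)>r+\delta$. So $\mathrm{Err}_{r+\delta}(\tilde\eta,\theta)$ stochastically dominates $\mathrm{Bin}(|J|,e^{-(\beta_1+4\varepsilon)D})$. Apply (15) to each point of a finite $\delta$-net of $\Theta$.

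**Part 2.** We first show that the Hausdorff distance between $\hat T$ and $\hat\sigma T$ tends to zero in probability. Fix $\varepsilon>0$. By corollary 2.4, $|M(\varepsilon)|<n/D$ whp. Then every point of $\hat T$ is within $\varepsilon+\varepsilon_n$ of $\hat\sigma T$.

Conversely, by compactness there is $c'>0$ such that whp every $\varepsilon$-ball centered in $T$ contains $2c'n$ true labels. So for each $t\in T$, at least $c'n$ of the $\hat\eta_j$ are within $2\varepsilon$ of $\hat\sigma t$. One of the covering sets contains at least $c'n/\sqrt D\ge n/D$ of these points, and they belong to $\hat T$.

Now take $s<r$ with $E_*(s-)>\beta$. Let $i$ be $\varepsilon$-decoupled with $d(\check\eta^{(s)}_i,\hat\sigma t_i)>r$. A point of $\hat T$ close to $\hat\sigma t_i$ is farther than $s$ from $\check\eta_i^{(s)}$. So the minimum defining $\check\eta_i^{(s)}$ is at least $D(L(\nu_i,t_i)-2\varepsilon)$. It follows that $(t_i,\nu_i)$ lies in the closed set
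$$\mathcal F'_\varepsilon=\{(t,\nu):\text{for all }z\in\mathcal B\text{ there is }t'\in T\text{ with }d(t',z)\ge s-\varepsilon,\ L(\nu,t')\ge L(\nu,t)-5\varepsilon\}.$$

These sets decrease to $\mathcal F'_0$. If $(t,q\lambda)\in\mathcal F_0'$, then $\{t'\in T:\mathrm{KL}(q,f_{t'})\le\mathrm{KL}(q,f_t)\}$ has radius at least $s$. By compactness it has a finite subset of radius larger than any given $s'<s$. Thus $\inf_{\mathcal F_0'}I\ge E_*(s-)>\beta$. We conclude by (13), as in section 4.4. ∎

Part 1 of corollary 2.8 follows from $ne^{-\beta D}=n^{1-a\beta}$. In part 2, sufficiency is corollary 2.4. For necessity, suppose $D\le a\log n$ along a subsequence. As $T$ is infinite and compact, it has distinct points $t,t'$ with $\mathrm{CH}(\{t,t'\})<1/a$. Then $E_*(r)<1/a$ for $r<d(t,t')/2$, and part 1 of theorem 2.7 applies. ∎

### 4.6 Proof of proposition 2.9

Put $q_w=\prod_tf_t^{w_t}$, and let $\Psi(w)$ be the integral in part 1. The identity
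$$\sum_tw_t\mathrm{KL}(q,f_t)=\mathrm{KL}(q,q_w)+\Psi(w)$$
gives $\mathrm{CH}(F)\ge\max\Psi$. The derivative of $\Psi$ at $w$ toward the vertex $t$ is $\mathrm{KL}(q_w,f_t)-\Psi(w)$. It is nonpositive at a maximizer, which gives the reverse inequality.

Next, $\mathrm{rad}(F)>r$ means that the closed $r$-balls in $\mathcal B$ around the points of $F$ have empty intersection. In the convex case, Helly's theorem gives at most $p+1$ of them with empty intersection. Removing points does not increase $\mathrm{CH}$.

For part 2, let $\mathrm{rad}(F)>r$ and take any $q$. Some $t\in F$ is farther than $r$ from a minimizer of $\mathrm{KL}(q,f_\cdot)$. Hence $E_{\rm ML}(r)\le E_*(r)$.

If $T=\mathcal B$ and $(q,t,z)$ is admissible for $E_{\rm ML}(r)$, then $\mathrm{KL}(q,f_t)\ge\mathrm{CH}(\{t,z\})$ and $\mathrm{rad}(\{t,z\})>r/2$. This gives $E_*(r/2)\le E_{\rm ML}(r)$. In the finite case every pair has radius larger than $r$, which gives the equality. ∎

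### 4.7 Proof of proposition 2.10

The profiles are distinct because the minimal period of $g$ is $2\pi$. So $d_f(z,z')=\|f_z-f_{z'}\|_\infty$ is a metric inducing the usual topology. A true $\sigma$ does not decrease $d_f$. A self-map of a compact metric space that does not decrease distances is a surjective isometry (Burago et al., 2001, section 1.6).

Thus $\Theta$ is a compact group of homeomorphisms containing the rotations. It has an invariant probability measure, which must be uniform. Its elements therefore preserve arc length, and assumption 2.5 holds.

In this model,
$$\mathrm{KL}(q,f_z)=\text{const}-\int q(s)g(z-s)\,d\Pi(s).$$
If $g=g_0+g_1\cos$, the sublevel sets are arcs centered at the minimizer, or the whole circle. If a minimizer is farther than $r$ from $t$, the sublevel set through $t$ has radius larger than $r$, and so does a finite subset of it. This gives $E_*\le E_{\rm ML}$, hence equality.

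Otherwise $g$ has nonzero Fourier coefficients at two different positive frequencies. Put
$$H(u)=\frac12\int\big(\sqrt{f_0}-\sqrt{f_u}\big)^2d\Pi .$$
Then $H(0)=H'(0)=0$, $H''(0)>0$, and $H>0$ on $(0,\pi]$. So for small $r$ we have $H(u)\ge H(2r)$ on $[2r,\pi]$. For $r<\pi/3$, a set of diameter at most $2r$ lies in an arc of length $2r$. Proposition 2.9 with $w=(\frac12,\frac12)$ therefore gives
$$E_*(r)\ge H(2r)=\mathrm{KL}(q_r,f_r),\qquad q_r=\sqrt{f_rf_{-r}} .$$

The function $z\mapsto\mathrm{KL}(f_0,f_z)$ has a unique minimum at $0$, with second derivative $\int e^g g'^2\,d\Pi>0$. Hence, for $q$ uniformly close to $f_0$, the point $0$ minimizes $\mathrm{KL}(q,f_\cdot)$ whenever it is a critical point. Since $q_r$ is even, this applies to $q=q_r+\varepsilon\varphi$ for small $r$ and $\varepsilon$, provided $\varphi$ is continuous and $\int\varphi g'\,d\Pi=0$. Moreover,
$$\frac d{d\varepsilon}\Big|_{\varepsilon=0}\mathrm{KL}(q_r+\varepsilon\varphi,f_r)=\frac12\int\varphi(s)\,[g(s+r)-g(s-r)]\,d\Pi(s).$$

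We can make this negative unless $g(\cdot+r)-g(\cdot-r)$ is a multiple of $g'$. That would require $\sin(kr)/k$ to agree at all frequencies $k\ge1$ of $g$, which fails for all small $r>0$. So some $q$ has minimizer $0$ and $\mathrm{KL}(q,f_t)<H(2r)$ for a $t$ slightly larger than $r$. ∎

### 4.8 Proof of theorem 2.1

The identity $\sigma t+\sigma s=t+s$ forces $\sigma=\mathrm{id}$, so assumption 2.5 holds. By corollary 2.8, it remains to compute the exponents.

Write $\int q\,d\Pi=\gamma u$. Jensen's inequality gives
$$\mathrm{KL}(q,f_z)=\gamma e^zh(ue^{-z})+R(q),$$
where $R(q)\ge0$ does not depend on $z$ and vanishes for $q(s)=ue^s$. The minimizer $z$ is the projection of $\log u$ onto $[0,B]$. Hence
$$E_{\rm ML}(r)=\gamma\inf_{|z-t|>r}e^th(e^{z-t}).$$
Over $t>z$ the infimum is $e^r-1-r$, approached at $z=0$. Over $t<z$ it is $h(e^r)=\sum_{k\ge2}(k-1)r^k/k!$, which is larger.

On the line, the radius of a set is half its diameter. Equating the two divergences gives
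$$\mathrm{CH}(\{t,t+v\})=\gamma e^th\Big(\frac{e^v-1}v\Big),$$
which increases in $t$ and $v$. Taking $t=0$ and $v\downarrow2r$ gives $E_*(r)$.

Finally, $(e^{2r}-1)/(2r)=e^r\sinh(r)/r>e^r$, so $E_*(r)>\gamma h(e^r)>E_{\rm ML}(r)$. ∎
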